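# An Exact Convergence Theorem for Spectral Dai-Yuan-Type Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

Zhou and Ni proved that their spectral Dai-Yuan-type method (SDYCG) satisfies $\liminf\|g_k\|=0$ under the strong Wolfe conditions when the objective is bounded below and has a Lipschitz gradient. We replace this conclusion by an explicit summability condition on the gradient norms, and we prove the converse: every bounded positive sequence satisfying the condition is produced by SDYCG, with suitable Wolfe steps, on such an objective in two variables. The characterization extends to the standard Wolfe conditions and to gradients with a concave modulus of continuity. The original conclusion is shown to need no Lipschitz condition. For Lipschitz gradients in three or more variables, we also characterize the gradient norms of a whole class of spectral methods, including the classical Dai-Yuan method.

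## 1. Introduction

A global convergence theorem for a conjugate gradient method usually says that some subsequence of the gradients tends to zero. In this paper we ask for everything that the hypotheses of such a theorem imply about the gradient norms, and we give a complete answer for the spectral method of Zhou and Ni [1].

Consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

Write $g=\nabla f$, let $x_0$ be the starting point, and put $\mathscr L=\{x: f(x)\le f(x_0)\}$. We use the following properties.

(**P1**) $f$ is continuously differentiable and $\Delta:=f(x_0)-\inf f<\infty$.

(**P2**) There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for $x,y\in\mathscr L$.

(**P2**$_\omega$) There is $L>0$ with $\|g(x)-g(y)\|\le L\,\omega(\|x-y\|)$ for $x,y\in\mathscr L$.

Here $\omega$ is a given concave increasing bijection of $[0,\infty)$, and $\varphi:=\omega^{-1}$. The choice $\omega(t)=t^\nu$, $0<\nu\le1$, gives Hölder continuity, and $\nu=1$ gives (**P2**).

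A spectral conjugate gradient method [2] generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_kd_k, \tag{2}$$

where $g_k=g(x_k)$. The Fletcher-Reeves (FR) [3] and Dai-Yuan (DY) [4] methods take $\theta_{k+1}=1$ and, respectively,

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad y_k=g_{k+1}-g_k .$$

Fix $0<\delta<\sigma<1$. The Wolfe conditions on $\alpha_k>0$ are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad r_k:=\frac{g_{k+1}^Td_k}{-g_k^Td_k}\in I, \tag{3}$$

with $I=[-\sigma,\infty)$ for the standard conditions and $I=[-\sigma,\sigma]$ for the strong ones.

The SDYCG method of Zhou and Ni [1] uses $\beta_k=\beta_k^{\rm DY}$ and

$$\theta_{k+1}=\max\left\{\frac{2|g_k^Td_k|}{|d_k^Ty_k|},\ \frac{2g_{k+1}^Td_k-g_k^Td_k}{d_k^Ty_k}\right\}. \tag{4}$$

Their Theorem 4 assumes (**P1**), a Lipschitz gradient near $\mathscr L$, and the strong Wolfe conditions. It concludes that some $g_k$ vanishes or $\liminf\|g_k\|=0$. The same conclusion was obtained by Al-Baali [5] for FR with $\sigma<1/2$, and by Dai and Yuan [4] for DY under the standard conditions. It is also the form of the recent results of Lucambio Pérez and Prudente [6] in vector optimization. These analyses rest on the Zoutendijk condition

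$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty. \tag{5}$$

More is known when the directions are controlled by restarts. Chan–Renous-Legoubin and Royer [7], Neumaier et al. [8], and, for spectral methods, Mohammad et al. [9] obtain $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations in this way. Gratton et al. [10] explain how bounds of this type improve asymptotically from $O$ to $o$.

We determine all possible sequences $\gamma_k=\|g_k\|$ for the unmodified SDYCG method. In the setting of [1], the answer is as follows. Let $n\ge2$ and $\lambda=2-\min\{\sigma,1/2\}$. A positive sequence $\{\gamma_k\}$ is generated, for some $f$ with (**P1**) and (**P2**) and some strong Wolfe steps, **if and only if**

$$\sup_k\gamma_k<\infty\qquad\text{and}\qquad\sum_{k\ge0}\gamma_k\Bigl(\sum_{j=0}^k\frac{1}{\lambda^{2(k-j)}\gamma_j^{2}}\Bigr)^{-1/2}<\infty. \tag{6}$$

Thus these hypotheses permit no stronger conclusion about the gradient norms. The necessity of (6) comes from a strengthening of (5), in which the squared cosine of the angle between $d_k$ and $-g_k$ is replaced by its first power. Sharp complexity bounds follow as a corollary. We know of no earlier characterization of this kind for a nonlinear conjugate gradient method.

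The question is modelled on the theorem of Greenbaum et al. [11] on the residual norms of GMRES. Prescribing the iterates first and fitting a function afterwards is the technique of Powell [12] and Cartis et al. [13]. Mascarenhas [14] used Whitney's extension theorem for this purpose, and Diao [15] recently used a planar path that escapes to infinity inside a cone. Those optimization papers construct particular slow or divergent runs, whereas we must realize every admissible sequence.

Section 2 describes the methods and proves two lemmas on their directions. Section 3 contains the convergence theorems and their converses. Worst-case consequences are derived in Section 4, and Section 5 concludes.

## 2. Spectral Dai-Yuan-Type Conjugate Gradient Methods

Let $\Theta:[-\sigma,\infty)\to[1,\infty)$ be continuous. We study the following scheme.

**Algorithm**

*Step 1* (start). Given $x_0$, put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

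*Step 2* (line search). Take any $\alpha_k>0$ satisfying (3), with $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

*Step 3* (new direction). Put $d_{k+1}=-\Theta(r_k)g_{k+1}+\beta_k^{\rm DY}d_k$, increase $k$ by one, and return to Step 2.

A *run* is any sequence that this scheme can generate. If a run stops, sums over $k$ are taken over the indices with $g_k\ne0$. Define

$$m(r)=(1+r)\Theta(r)>0,\qquad \Lambda(r)=m(r)-r\ge1,\qquad \lambda=\inf_{r\in I}\Lambda(r).$$

The DY method has $\Theta\equiv1$ and $\Lambda\equiv\lambda=1$. Since $d_k^Ty_k=-(1+r_k)g_k^Td_k$, the SDYCG rule (4) is the case

$$m(r)=\max\{2,1+2r\},\qquad\Lambda(r)=\max\{2-r,1+r\}.$$

For SDYCG, therefore,

$$\lambda=\Lambda(r_*)=2-r_*\ge\frac32,\qquad r_*=\begin{cases}\min\{\sigma,1/2\}&\text{(strong Wolfe)},\\ 1/2&\text{(standard Wolfe)}.\end{cases} \tag{7}$$

With a positive sequence $\{\gamma_k\}$ we associate

$$h_k=\Bigl(\sum_{j=0}^k\lambda^{-2(k-j)}\gamma_j^{-2}\Bigr)^{-1/2},\quad\text{so that}\quad h_0=\gamma_0,\quad h_{k+1}^{-2}=\gamma_{k+1}^{-2}+\lambda^{-2}h_k^{-2}. \tag{8}$$

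Along a run we write

$$\gamma_k=\|g_k\|,\qquad v_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Tv_k,\qquad \ell_k=\|x_{k+1}-x_k\|.$$

The two lemmas of this section are algebraic and do not involve $f$. The first is the computation of Dai and Yuan [4], also used in [1], except that we retain the factor $\Lambda(r_k)^{-2}$ instead of bounding it by one.

**Lemma 1.** *Let $g_k$ be nonzero vectors, let $d_k$ be given by Steps 1 and 3, and suppose that $r_k\in I$ at each step. Then $g_k^Td_k<0$, and*

$$\Lambda(r_k)\frac{v_{k+1}}{p_{k+1}}=\frac{v_k}{p_k}-m(r_k)\frac{g_{k+1}}{\gamma_{k+1}^2}, \tag{9}$$

$$\frac1{p_{k+1}^2}=\frac1{\gamma_{k+1}^2}+\frac1{\Lambda(r_k)^2}\left(\frac1{p_k^2}-\frac{r_k^2}{\gamma_{k+1}^2}\right). \tag{10}$$

*Moreover, $h_k\le p_k\le\gamma_k$.*

*Proof.* We have $p_0=\gamma_0>0$. If $g_k^Td_k<0$, then $d_k^Ty_k=-(1+r_k)g_k^Td_k>0$, and Step 3 reads

$$(1+r_k)d_{k+1}=-m(r_k)g_{k+1}+\gamma_{k+1}^2\frac{v_k}{p_k}.$$

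Since $g_{k+1}^Tv_k=r_kp_k$, it follows that

$$-(1+r_k)g_{k+1}^Td_{k+1}=\Lambda(r_k)\gamma_{k+1}^2>0.$$

Dividing these two equations gives (9). Taking squared norms and using $m^2-2mr=\Lambda^2-r^2$ gives (10). Comparison of (10) with (8) yields $h_k\le p_k$ by induction. Finally, $p_k\le\gamma_k$ by the Cauchy-Schwarz inequality. □

The next lemma shows that the bound $h_k\le p_k$ can be attained up to a constant, whatever the gradient norms are.

**Lemma 2.** *Let $\{\gamma_k\}$ be positive, let $v_0$ be a unit vector, and put $g_0=-\gamma_0v_0$. Recursively, set $w_k=\gamma_{k+1}/p_k$, choose $r_k\in I$ with $|r_k|\le w_k$ and a unit vector $z_k\perp v_k$, and put*

$$g_{k+1}=p_k\Bigl(r_kv_k-\sqrt{w_k^2-r_k^2}\;z_k\Bigr). \tag{11}$$

*Define the directions by Steps 1 and 3. Then $\|g_{k+1}\|=\gamma_{k+1}$, the number $r_k$ is the ratio in (3), and*

$$v_{k+1}=\cos\psi_k\,v_k+\sin\psi_k\,z_k, \tag{12}$$

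*where $\psi_k\in[0,\pi]$ does not depend on $z_k$ and is the polar angle of*

$$\Bigl(w_k^2-m(r_k)r_k,\ \ m(r_k)\sqrt{w_k^2-r_k^2}\Bigr). \tag{13}$$

*Suppose further that $r_*\in I$ and $\bar w$ satisfy $\Lambda(r_*)=\lambda$ and $|r_*|\le\bar w<\lambda$, and that $r_k=r_*$ whenever $w_k\ge\bar w$. Then*

$$p_k\le(1-\bar w^2/\lambda^2)^{-1/2}h_k\quad\text{for all }k. \tag{14}$$

*Proof.* Formula (11) gives $\|g_{k+1}\|=p_kw_k$ and $g_{k+1}^Tv_k=r_kp_k$. Substituting it into (9) and multiplying by $p_kw_k^2$ gives (12) and (13).

Let $\kappa=1-\bar w^2/\lambda^2$. We prove $\kappa h_k^{-2}\le p_k^{-2}$ by induction, the case $k=0$ being clear. If $w_k\ge\bar w$, then by (10),

$$p_{k+1}^{-2}=(1-r_*^2/\lambda^2)\gamma_{k+1}^{-2}+\lambda^{-2}p_k^{-2}\ge\kappa h_{k+1}^{-2}.$$

If $w_k<\bar w$, then $p_k^{-2}<\bar w^2\gamma_{k+1}^{-2}$, and hence

$$\kappa h_{k+1}^{-2}\le\kappa\gamma_{k+1}^{-2}+\lambda^{-2}p_k^{-2}\le\gamma_{k+1}^{-2}\le p_{k+1}^{-2}.\qquad\square$$

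## 3. Convergence Analysis

We begin with standard consequences of the line search. They hold for every descent method.

**Lemma 3.** *Assume* (**P1**), *$g_k^Td_k<0$, and (3). Then*

$$\sum_kp_k\ell_k\le\frac\Delta\delta,\qquad\|y_k\|\ge(1-\sigma)p_k. \tag{15}$$

*If* (**P2**$_\omega$) *also holds, then $\gamma_k\,\varphi(\gamma_k/(2L))\le2\Delta$. In particular, $\{\gamma_k\}$ is then bounded.*

*Proof.* By (3), $f(x_k)-f(x_{k+1})\ge\delta p_k\ell_k$ and $y_k^Tv_k=(1+r_k)p_k$. This gives (15) and $x_k\in\mathscr L$.

Let $\tau=\varphi(\gamma_k/(2L))$ and $x(t)=x_k-tg_k/\gamma_k$. Let $t_*$ be the largest $t\le\tau$ with $x([0,t])\subset\mathscr L$. On $[0,t_*]$, the derivative of $f(x(t))$ is at most $-\gamma_k+L\omega(t)\le-\gamma_k/2$. Thus $f(x(t))$ continues to decrease just beyond $t_*$, which forces $t_*=\tau$. Consequently $\Delta\ge\gamma_k\tau/2$. □

For $c>0$, define

$$J_c=\sup_k\gamma_k\varphi(c\gamma_k)+\sum_kh_k\varphi(c\gamma_k). \tag{16}$$

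This quantity depends on the run only through $\{\gamma_k\}$. For $\omega(t)=t$, its finiteness is condition (6).

**Theorem 4.** *Consider a run of SDYCG with the standard or the strong Wolfe conditions, and assume* (**P1**).

(i) *Either the run stops or $\liminf_{k\to\infty}\|g_k\|=0$.*

(ii) *If* (**P2**$_\omega$) *holds and $c=(1-\sigma)/(3L)$, then*

$$\sum_kp_k\varphi(c\gamma_k)\le\frac{6\Delta}\delta\qquad\text{and}\qquad J_c\le\frac{8\Delta}\delta. \tag{17}$$

*In particular,* (**P2**) *implies*

$$\sum_k\|g_k\|\,\frac{|g_k^Td_k|}{\|d_k\|}\le\frac{18L\Delta}{\delta(1-\sigma)}. \tag{18}$$

*Proof.* (i) Since $\lambda\ge3/2$, summing the geometric series in (8) gives

$$p_k\ge h_k\ge\frac{\sqrt5}3\min_{j\le k}\gamma_j. \tag{19}$$

Suppose that the run is infinite and $\liminf\gamma_k>0$. Then $\inf p_k>0$, so $\sum\ell_k<\infty$ by (15). Hence $x_k$ converges, and $y_k\to0$ by continuity of $g$. This contradicts the second inequality in (15).

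(ii) The key point is that $p_j$ grows geometrically as long as the gradient is large compared with it. Indeed, (10) shows that

$$\gamma_{j+1}\ge2p_j\quad\Longrightarrow\quad p_{j+1}^{-2}\le\Bigl(\frac14+\frac49\Bigr)p_j^{-2}\quad\Longrightarrow\quad p_{j+1}\ge\frac65p_j. \tag{20}$$

Fix $k$, and let $N\ge k$ be the first index with $\gamma_{N+1}<2p_N$. Such an index clearly exists if the run stops. It also exists for an infinite run, because otherwise (20) would make $\gamma_j\ge p_j$ unbounded, contrary to Lemma 3. By (20),

$$p_k\le(5/6)^{j-k}p_j\qquad(k\le j\le N).$$

Put $D=\sum_{j=k}^N\ell_j$. From (15), we have $(1-\sigma)p_N\le L\omega(\ell_N)\le L\omega(D)$. Therefore

$$\gamma_k\le\gamma_{N+1}+\|g_{N+1}-g_k\|\le2p_N+L\omega(D)\le\frac{3L}{1-\sigma}\,\omega(D).$$

This says that $\varphi(c\gamma_k)\le D$, and so

$$p_k\varphi(c\gamma_k)\le\sum_{j=k}^Np_k\ell_j\le\sum_{j\ge k}(5/6)^{j-k}p_j\ell_j .$$

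Summing over $k$ and interchanging the sums, we obtain

$$\sum_kp_k\varphi(c\gamma_k)\le6\sum_jp_j\ell_j\le6\Delta/\delta.$$

The bound on $J_c$ follows from $h_k\le p_k$, $c\le1/(2L)$, and Lemma 3. Taking $\varphi(t)=t$ gives (18). □

Both parts of Theorem 4 have converses.

**Theorem 5.** *Let $n\ge2$, fix either form of the Wolfe conditions, and let $\{\gamma_k\}_{k\ge0}$ be positive.*

(i) *If $\liminf\gamma_k=0$, there are $f\in C^\infty(\mathbb R^n)$ satisfying* (**P1**) *and a run of SDYCG with $\|g_k\|=\gamma_k$ for all $k$.*

(ii) *If $J_c<\infty$ for some $c>0$, there are such an $f$ and such a run for which, in addition, the inequality in* (**P2**$_\omega$) *holds on all of $\mathbb R^n$, with*

$$L\le C/c,\qquad\Delta\le9J_c .$$

*The constant $C$ depends only on $\sigma$.*

*Consequently, the gradient norm sequences of infinite runs under* (**P1**) *are exactly the positive sequences with $\liminf\gamma_k=0$. Under* (**P1**) *and* (**P2**$_\omega$), *they are exactly the positive sequences with $J_c<\infty$ for some $c>0$.*

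*Proof.* It suffices to treat $n=2$, since $f$ may be taken independent of further variables.

*The directions.* Apply Lemma 2 with $v_0=(1,0)$, with $r_*$ from (7), and with $\bar w=\sqrt2$. When $w_k<\sqrt2$, take $r_k=-\min\{\sigma,w_k\}$. Since $\lambda\ge3/2$, inequality (14) gives

$$p_k\le3h_k. \tag{21}$$

Every $r_k$ is at most $1/2$, so $m(r_k)=2$. In each of the following cases, the first entry of (13) is positive.

- If $w_k\le\sigma$, then $\psi_k=0$.
- If $\sigma<w_k<\sqrt2$, then $\tan\psi_k\le2w_k/(w_k^2+2\sigma)\le(2\sigma)^{-1/2}$.
- If $w_k\ge\sqrt2$, then $\tan\psi_k\le2w_k/(w_k^2-1)\le2\sqrt2$.

Thus $\psi_k\le\bar\psi<\pi/2$, where $\bar\psi$ depends only on $\sigma$.

Write $v_k=(\cos\xi_k,\sin\xi_k)$ with $\xi_0=0$. Of the two possible vectors $z_k$, choose the one that gives $\xi_{k+1}=\xi_k-\psi_k$ if $\xi_k\ge0$, and $\xi_{k+1}=\xi_k+\psi_k$ otherwise. Then $|\xi_k|\le\bar\psi$ for all $k$. Hence the first coordinate of every $v_k$ is at least $b:=\cos\bar\psi>0$.

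*The function.* Suppose for the moment that we have positive numbers $a_k,\ell_k$ with

$$\ell_k\ge\max\{a_k,a_{k+1}\},\qquad\sum_k\ell_k=\infty,\qquad\sum_kp_k\ell_k<\infty,\qquad\sup_k\gamma_ka_k<\infty. \tag{22}$$

Put $x_0=0$ and $x_{k+1}=x_k+\ell_kv_k$. The first coordinates $t_k=x_k^{(1)}$ satisfy $t_{k+1}-t_k\ge b\ell_k$, so $t_k\to\infty$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Define

$$f(x)=\sum_kp_k\ell_k\,\chi\!\left(\frac{x^{(1)}-t_k}{t_{k+1}-t_k}\right)+\sum_k\chi\!\left(\frac{2\|x-x_k\|}{ba_k}\right)g_k^T(x-x_k). \tag{23}$$

The first series converges, and on a bounded set all but finitely many of its terms are constant. The gradients of its terms are supported in disjoint strips that contain no $x_k$. The $k$th term of the second series is smooth and supported in the ball of radius $ba_k/3$ about $x_k$. By (22), these balls are disjoint and form a locally finite family. Therefore $f\in C^\infty$ and

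$$\nabla f(x_k)=g_k,\qquad f(x_k)=\sum_{j\ge k}p_j\ell_j,\qquad\Delta\le\sum_kp_k\ell_k+\sup_k\gamma_ka_k. \tag{24}$$

With $\alpha_k=\ell_k/\|d_k\|$, we have $f(x_k)-f(x_{k+1})=p_k\ell_k=-\alpha_kg_k^Td_k$. As $r_k\in I$, conditions (3) hold, and $\{x_k\}$ is a run of SDYCG.

*Proof of (i).* Since $p_k\le\gamma_k$, there is an infinite set $K$ with $\sum_{k\in K}p_k<\infty$. The choices

$$\ell_k=2^{-k}/p_k+\mathbf 1_K(k),\qquad a_k=\min\{1/\gamma_k,\ell_0,\dots,\ell_k\}$$

satisfy (22).

*Proof of (ii).* Put $a_k=\varphi(c\gamma_k)$ and $S=\sum_kh_ka_k<\infty$. Since $h_k\le\gamma_k$, the series $\sum h_k\varphi(ch_k)$ converges, so $h_k\to0$. By (21), there is an infinite set $K$ with $\sum_{k\in K}p_k\le S$. Take

$$\ell_k=\max\{a_k,a_{k+1}\}+\mathbf 1_K(k).$$

If $a_{k+1}>a_k$, then $\gamma_{k+1}>\gamma_k\ge h_k$, and (8) gives $h_k\le\sqrt2\,h_{k+1}$. In all cases, then,

$$h_k\max\{a_k,a_{k+1}\}\le h_ka_k+\sqrt2\,h_{k+1}a_{k+1}.$$

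Together with (21), this yields $\sum p_k\ell_k\le3(1+\sqrt2)S+S\le9S$. Thus (22) holds, and (24) gives $\Delta\le9J_c$.

It remains to check the modulus of continuity. Let $V$ be the gradient of the $k$th term of either series in (23). Put $\rho=\ell_k$ for the first series and $\rho=a_k$ for the second. Since $p_k\le\gamma_k=\omega(a_k)/c\le\omega(\ell_k)/c$, differentiation gives

$$\|V\|\le\frac{C_1}c\,\omega(\rho),\qquad\|\nabla V\|\le\frac{C_1}c\,\frac{\omega(\rho)}\rho,$$

where $C_1$ depends only on $b$ and $\chi$. By monotonicity and concavity of $\omega$,

$$\|V(x)-V(y)\|\le\frac{2C_1}c\,\omega(\rho)\min\Bigl\{1,\frac{\|x-y\|}\rho\Bigr\}\le\frac{2C_1}c\,\omega(\|x-y\|).$$

In each series, at most two terms have a nonzero gradient at $x$ or at $y$. Hence we may take $L=8C_1/c$. □

We now turn to a general rule $\Theta$. For DY we have $\lambda=1$, and the growth property (20) is lost. Nevertheless, the gradient norms can still be characterized, this time by

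$$E=\sup_k\gamma_k^2+\sum_kh_k\bigl(h_k+|\gamma_{k+1}-\gamma_k|\bigr). \tag{25}$$

We need the following form of Whitney's extension theorem [16, Chapter VI, Theorem 4].

**Lemma 6.** *Let $A\subset\mathbb R^3$, $F:A\to\mathbb R$, and $G:A\to\mathbb R^3$. Suppose that $|F|\le M$, $\|G\|\le M$, and, for all $x,y\in A$,*

$$\|G(x)-G(y)\|\le M\|x-y\|,\qquad|F(y)-F(x)-G(x)^T(y-x)|\le M\|x-y\|^2.$$

*Then there is $f\in C^1(\mathbb R^3)$ with $f=F$ and $\nabla f=G$ on $A$, such that $|f|\le C_0M$ and $\nabla f$ is $C_0M$-Lipschitz. The constant $C_0$ is absolute.*

The cited theorem is stated for closed sets. This is no restriction, because the data extend to $\overline A$ by continuity.

**Theorem 7.** *Consider the algorithm of Section 2, either with any continuous $\Theta\ge1$ and the strong Wolfe conditions, or with $\Theta\equiv1$ and the standard Wolfe conditions.*

(i) *Under* (**P1**) *and* (**P2**), *every run satisfies $E\le6L\Delta/(\delta(1-\sigma))$.*

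(ii) *Let $n\ge3$, and let $\{\gamma_k\}_{k\ge0}$ be positive with $E<\infty$. Then there are $f$ satisfying* (**P1**), *with an $L$-Lipschitz gradient on $\mathbb R^n$, and a run with $\|g_k\|=\gamma_k$ for all $k$. Moreover, $L\Delta\le CE$, where $C$ depends only on $\Theta$ and $\sigma$.*

*Proof.* (i) Lemma 3 gives $\gamma_k^2\le4L\Delta$ and

$$h_k+|\gamma_{k+1}-\gamma_k|\le p_k+\|y_k\|\le\frac{2L\ell_k}{1-\sigma}.$$

Multiply by $h_k\le p_k$ and sum, using (15).

(ii) We may take $n=3$. Replacing $f(x)$ by $R^2f(x/R)$ and $x_k$ by $Rx_k$ maps runs to runs. It multiplies $\gamma_k$ by $R$ and both $E$ and $\Delta$ by $R^2$, and it preserves $L$. We may therefore assume $E=1$. Below, $C$ denotes constants depending only on $\Theta$ and $\sigma$.

*The directions.* Choose $r_*\in[-\sigma,\sigma]$ with $\Lambda(r_*)=\lambda$. Apply Lemma 2 with $\bar w=(1+\sigma)/2$, taking $r_k=0$ when $w_k<\bar w$. Then $p_k\le Ch_k$ and $m(r_k)\le C$. Since $|r_k|<w_k$, formula (13) gives $0<\psi_k<\pi$ and

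$$\cot\psi_k\ge-\frac{|r_k|}{\sqrt{w_k^2-r_k^2}}\ge-\frac\sigma{\sqrt{\bar w^2-\sigma^2}}.$$

Hence $\psi_k\le2\zeta$ for some $\zeta\in(0,\pi/2)$ depending only on $\sigma$.

We keep all directions on one circular cone. Put

$$v(\xi)=(\cos\zeta,\ \sin\zeta\cos\xi,\ \sin\zeta\sin\xi),\qquad T(\xi)=(0,-\sin\xi,\cos\xi).$$

Start from $v_0=v(\xi_0)$ with $\xi_0=0$. Given $v_k=v(\xi_k)$, let $\xi_{k+1}=\xi_k+\eta_k$, where $\eta_k\in(0,\pi]$ solves

$$\sin\zeta\,\sin(\eta_k/2)=\sin(\psi_k/2).$$

Then

$$v(\xi_{k+1})-v(\xi_k)=2\sin(\psi_k/2)\,T(\xi_k+\eta_k/2), \tag{26}$$

so these two unit vectors form the angle $\psi_k$. Thus $z_k=(v(\xi_{k+1})-\cos\psi_k\,v_k)/\sin\psi_k$ is an admissible choice, and it gives $v_{k+1}=v(\xi_{k+1})$.

*The variation of the gradients.* By (9), $v_{k+1}$ is the normalization of $v_k-e$ for a vector $e$ of norm $m(r_k)/w_k$. Therefore

$$2\sin(\psi_k/2)=\|v_{k+1}-v_k\|\le2\|e\|\le C/w_k .$$

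Since $t\le\pi\sin(t/2)$ on $[0,\pi]$, we get $\psi_k+\eta_k\le C/w_k$. Comparing (12) with (26) gives

$$T(\xi_k+\eta_k/2)=\cos(\psi_k/2)\,z_k-\sin(\psi_k/2)\,v_k .$$

It follows that $\|z_k-T(\xi_j)\|\le(\psi_k+\eta_k)/2\le C/w_k$ for $j=k,k+1$. Also, (11) gives $\|g_{k+1}+\gamma_{k+1}z_k\|\le2|r_k|p_k$. As $\gamma_{k+1}/w_k=p_k$, we conclude that

$$\|g_{k+1}+\gamma_{k+1}T(\xi_j)\|\le Cp_k\qquad(j=k,k+1). \tag{27}$$

Put $p_{-1}=p_0$, so that $\|g_0+\gamma_0T(\xi_0)\|\le2p_{-1}$. We now compare both $g_k$ and $g_{k+1}$ with multiples of $T(\xi_k)$. This yields

$$\|g_{k+1}-g_k\|\le C\ell_k,\qquad\text{where }\ \ell_k:=p_{k-1}+p_k+|\gamma_{k+1}-\gamma_k|. \tag{28}$$

From $p_k\le Ch_k$, $2p_{k-1}p_k\le p_{k-1}^2+p_k^2$, and $E=1$, we obtain $\sum_kp_k\ell_k\le C$.

*The function.* Put $x_0=0$, $x_{k+1}=x_k+\ell_kv_k$, and $f_k=\sum_{j\ge k}p_j\ell_j$. Then $0\le f_k\le C$, $\|g_k\|\le1$, and

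$$f_{k+1}-f_k=g_k^T(x_{k+1}-x_k). \tag{29}$$

For $i<j$, let $D=\sum_{k=i}^{j-1}\ell_k$. The first coordinates show that $\|x_j-x_i\|\ge D\cos\zeta$. By (28), any two of $g_i,\dots,g_j$ differ by at most $CD$ in norm. Hence, for $l\in\{i,j\}$,

$$\bigl|f_j-f_i-g_l^T(x_j-x_i)\bigr|=\Bigl|\sum_{k=i}^{j-1}(g_k-g_l)^T(x_{k+1}-x_k)\Bigr|\le CD^2 .$$

Lemma 6 applies to the data $(x_k,f_k,g_k)$ and provides $f$ with $L\le C$ and $\Delta\le C$. By (29) and $r_k\in I$, the steps $\alpha_k=\ell_k/\|d_k\|$ satisfy (3). □

In the setting of Theorem 7 with $n\ge3$, the set of possible gradient norm sequences therefore depends on the spectral rule only through the number $\lambda$.

**Remark 8.** With $\lambda=1$, the condition $E<\infty$ also characterizes the gradient norms of FR under (**P1**), (**P2**), $n\ge3$, and the strong Wolfe conditions with $\sigma<1/2$. For necessity, use Al-Baali's estimates [5],

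$$-g_k^Td_k\ge\frac{1-2\sigma}{1-\sigma}\gamma_k^2,\qquad\|d_k\|^2\le\frac{1+\sigma}{1-\sigma}\gamma_k^4\sum_{j\le k}\gamma_j^{-2}.$$

They give $h_k\le Cp_k$, so the proof of (i) applies with another constant. For sufficiency, take $\Theta\equiv1$ and $r_*=0$ in the proof of (ii). Then all $r_k$ vanish, so $d_k^Ty_k=\gamma_k^2$ and $\beta_k^{\rm DY}=\beta_k^{\rm FR}$.

## 4. Worst-Case Results

The theorems of Section 3 reduce worst-case questions about gradient norms to calculations with numerical series.

For example, let $\gamma_{2j}=1/(j+1)$ and $\gamma_{2j+1}=1$. For SDYCG, (8) and (19) show that $h_k$ is of exact order $1/(k+1)$. Thus $\liminf\gamma_k=0$ and $\sum h_k^2<\infty$, so neither the theorem of [1] nor the consequence $\sum h_k^2<\infty$ of (5) excludes this sequence. However, $\sum\gamma_kh_k=\infty$, so it cannot occur under (**P1**) and (**P2**).

We first consider the smallest gradient norm $\mu_k=\min_{j\le k}\gamma_j$.

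**Corollary 9.** *Under the assumptions of Theorem 4(ii), SDYCG reaches $\|g_k\|\le\epsilon$ within $9\Delta/(\delta\epsilon\,\varphi(c\epsilon))$ iterations. This is $O(\epsilon^{-1-1/\nu})$ for $\nu$-Hölder gradients, and the order is attained for $n\ge2$. Under* (**P2**), *the bound equals*

$$\frac{27L\Delta}{\delta(1-\sigma)\epsilon^2},$$

*and every infinite run satisfies $\mu_k=o(k^{-1/2})$.*

*Proof.* By (17) and (19), $\sum_k\mu_k\varphi(c\mu_k)\le9\Delta/\delta$. The iteration bounds follow. Under (**P2**), the sequence $\mu_k^2$ is nonincreasing and summable, so $k\mu_k^2\to0$.

For sharpness, take $\gamma_k=2\epsilon$ for $k\le N$ and halve $\gamma_k$ at each later step. Then $J_1\le2(N+3)\epsilon\,\varphi(2\epsilon)$. By Theorem 5, we can take $N$ of order $1/(\epsilon\,\varphi(2\epsilon))$ while $L$ and $\Delta$ stay bounded as $\epsilon\to0$. □

Although the smallest gradient norm decreases at this rate, small gradients may occur arbitrarily rarely.

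**Corollary 10.** *Let $K$ be any infinite set of indices. For SDYCG with $n\ge2$, and for each method in Theorem 7 with $n\ge3$, there are $f$ satisfying* (**P1**) *and* (**P2**) *and a run with $\|g_k\|=1$ for every $k\notin K$.*

*Proof.* Write $K=\{k_1<k_2<\cdots\}$ and $N_i=k_{i+1}-k_i$. Put $\gamma_{k_i}=2^{-i}\lambda^{-N_i}/N_i$, and $\gamma_k=1$ for $k\notin K$. For $k_i\le k<k_{i+1}$, definition (8) gives $h_k\le\lambda^{k-k_i}\gamma_{k_i}\le2^{-i}/N_i$. Hence $\sum h_k<\infty$. Since $\gamma_k\le1$, Theorems 5 and 7 apply. □

In particular, $\liminf$ cannot be replaced by $\lim$ in the theorem of [1]. The number $\lambda$ is the exact growth threshold below which the replacement becomes valid.

**Corollary 11.** *Consider infinite runs of SDYCG under* (**P1**) *and* (**P2**), *with $\lambda$ given by (7). If $\limsup\gamma_{k+1}/\gamma_k<\lambda$, then $\sum\|g_k\|^2<\infty$. On the other hand, for $n\ge2$ there is such a run with $\gamma_{k+1}\le\lambda\gamma_k$ for all $k$ and $\limsup\gamma_k=1$.*

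*Proof.* In the first case, there are $0<\rho<\lambda$ and $M$ with $\gamma_k\le M\rho^{k-j}\gamma_j$ for all $j\le k$. Then

$$h_k^{-2}\le M^2(1-\rho^2/\lambda^2)^{-1}\gamma_k^{-2},$$

and $\sum\gamma_kh_k<\infty$ gives the assertion.

For the second claim, concatenate the blocks $(\lambda^{-N},\lambda^{1-N},\dots,1)$ with $N=i^4$, $i=1,2,\dots$. At position $j\in\{0,\dots,N\}$ of a block, (8) gives $h_k\le\gamma_k/\sqrt{j+1}$. Since $(j+1)(N-j+1)\ge N+1$, the block contributes at most

$$\sum_{j=0}^N\frac{\lambda^{-2(N-j)}}{\sqrt{j+1}}\le\frac1{i^2}\sum_{s\ge0}\lambda^{-2s}\sqrt{s+1}$$

to $\sum\gamma_kh_k$. These contributions are summable, so Theorem 5 applies. □

## 5. Conclusions

For objectives that are bounded below, we have determined exactly which gradient norm sequences SDYCG can generate in two or more variables. The result covers both forms of the Wolfe conditions, and gradients that are merely continuous, Lipschitz, or continuous with a concave modulus $\omega$. For Lipschitz gradients, strong Wolfe steps, and at least three variables, the same has been done for every continuous spectral rule $\Theta\ge1$, including the Dai-Yuan method.

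The converse results use two freedoms allowed by the hypotheses of [1]: any Wolfe step may be taken, and the level set need not be bounded. A particular line search procedure or a bounded level set may restrict the gradient norms further. Those restrictions are not determined here.
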